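# REPEATED PORTFOLIO OPTIMIZATION UNDER A TURNOVER CONSTRAINT

Claude

*Autonomous unpublished manuscript*

This paper studies the total amount traded when a mean-variance portfolio is revised period after period under a turnover limit. The data are held fixed and the covariance matrix is positive definite, so any trading beyond the direct move to the optimum is caused by the limit itself. The worst case depends sharply on the model of covariance. With \(n\) securities, a cash account and no other constraints, the ratio of total to direct turnover is 1 with no common factors, of order \(n\) with one factor, and exponential in \(n\) with two. Its supremum over all covariance matrices is \(2^n-1\). For a fully invested long-only portfolio, total turnover is \(O(n^{t+2})\) under any model with a fixed number \(t\) of factors, but can be \(2^{c\sqrt n}\) under a general covariance matrix. When such a portfolio matches an equally weighted index, the worst case lies between \((n-1)/2\) and \(n\ln n\).

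(PORTFOLIO REVISION; TURNOVER; FACTOR MODELS)

## 1. Introduction

This paper asks how much trading a turnover constraint can cause. Perold (1984, §1.5) gives as one reason for such constraints the tendency of a one-period model to overtrade when it is applied repeatedly. But the constrained model is also applied repeatedly. An optimizer that cannot reach its target today may spend its allowance on a hedge, which it must later replace or unwind.

We measure this effect and relate it to the other structures in Perold's formulation: the factor model of covariance and the bounds on holdings. Neither structure alone keeps the effect polynomial in the number of securities. Together they give a polynomial bound on total turnover.

The rest of this section states the problem and the results and reviews earlier work. §2 proves the upper bounds, §§3 and 4 prove the lower bounds, and §5 gives a small example.

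### 1.1. Statement of the Problem

Let \(f(x)=\frac12x^TCx-d^Tx\), where \(C\) is positive definite and \(d\) includes the expected return term. Let
\[
X=\{x\in\mathbb R^n: Ax=b,\ l\le x\le u\},
\]
where \(A\) has \(m\) independent rows and the bounds may be infinite. Write \(V\) for the null space of \(A\), and \(N=n-m\). The turnover of a trade \(v\) is \(\|v\|\), a fixed positive multiple of \(\sum|v_i|\). Given \(x^0\in X\) and \(\tau>0\), the portfolio \(x^k\) solves
\[
\text{minimize: } f(x)\qquad\text{subject to: } x\in X,\quad\|x-x^{k-1}\|\le\tau. \tag{1}
\]
Let \(x^*\) minimize \(f\) over \(X\), and assume \(x^0\ne x^*\). We compare
\[
T=\sum_{k\ge1}\|x^k-x^{k-1}\|,\qquad R=\|x^*-x^0\|,\qquad \Delta=\sup_{x,x'\in X}\|x-x'\|.
\]
A revision that does not reach \(x^*\) uses the whole allowance. Thus, when \(T\) is finite, \(x^*\) is reached in exactly \(\lceil T/\tau\rceil\) periods.

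### 1.2. Interpretation

Forecasts do not change and holdings do not drift between revisions. Without the limit, total turnover would be \(R\).

We use two accounting conventions. With a *cash account*, \(m=0\), cash absorbs the budget, and \(\|v\|=\sum|v_i|\). For a *fully invested* portfolio, the only equation is \(\sum x_i=1\), and \(\|v\|=\frac12\sum|v_i|\) is the sum of purchases. *Long-only* will mean fully invested with \(l=0\) and \(u=\infty\). In that case \(\Delta=1\), and \(T\) is the number of times the fund is turned over.

A *\(t\)-factor model* has \(C=D+G^TPG\), with \(D\) positive diagonal, \(G\) of size \(t\times n\), and \(P\) positive semidefinite.

### 1.3. Summary of Results

Table 1 collects the results. There \(\varphi_t\) is the positive root of \(\gamma^t=1+\gamma+\dots+\gamma^{t-1}\), so that \(\varphi_2=1.618\ldots\) and \(\varphi_t\to2\). The constant \(c>0\) is absolute.

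**TABLE 1.** *Bounds on the Worst Case*

| Setting | Quantity | Covariance | At least | At most |
|---|---|---|---|---|
| Cash account, no bounds | \(\sup T/R\) | diagonal | \(1\) | \(1\) |
| | | one factor | \(2n-1\) | \((4\ln2)n\) |
| | | \(t\) factors, \(2\le t<n\) | \(\varphi_t^{\,n-t-1}\) | \(2^n-1\) |
| | | general | \(2^n-1\) | \(2^n-1\) |
| Long-only | \(\sup T\) | \(t\) factors | | \(3n(n+1)^{t+1}\) |
| | | general, \(n\) large | \(2^{c\sqrt n}\) | \(3n2^n\) |
| Long-only, equally weighted \(x^*\) | \(\sup T\) | general | \((n-1)/2\) | \(n\ln n\) |

### 1.4. Existing Approaches

Schreiner (1980) and Perold (1984) show how to solve a single revision. Mei, DeMiguel and Nogales (2016) characterize optimal multiperiod policies under transactions costs. To our knowledge, the cumulative turnover of (1) has not been analyzed in the portfolio literature.

In optimization, (1) is the ball-proximal point method in the \(\ell_1\) norm. For the Euclidean norm, Richtárik and Li (2026) bound its length in fixed dimension. Manselli and Pucci (1991) and Gupta, Balakrishnan and Ramdas (2021) bound the lengths of Euclidean gradient paths. Stepanov and Teplitskaya (2017) treat self-contracted curves in any norm, but the sequence (1) need not be self-contracted.

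For general norms, Gruntkowska and Richtárik (2025) estimate the decrease in objective value and show that the distance to the solution can increase. Richtárik and Qian (2026) give rates for a linearized version. The continuous analogue of (1) without constraints is forward stagewise regression (Hastie et al. 2007), which is the gradient flow of a norm. Bungert et al. (2021) bound the extinction time of such flows from above by means of a Poincaré constant. That constant depends on the conditioning of \(C\), whereas the bounds in Table 1 do not.

## 2. Upper Bounds

Write \(\langle v,v'\rangle=v^TCv'\) and \(\sigma(v)=\langle v,v\rangle^{1/2}\). Let \(a=x-x^*\) denote the active holdings, and \(e_i\) the \(i\)th unit vector.

### 2.1. Interpolating the Revisions

Let \(s_k\) be the turnover accumulated in the first \(k\) periods. For \(s\ge s_{k-1}\), let \(F_k(s)\) be the value of (1) with \(\tau\) replaced by \(s-s_{k-1}\). For \(s_{k-1}\le s\le s_k\), call the minimizer \(x(s)\) and put \(F(s)=F_k(s)\). Then \(\|x(s)-x^0\|\le s\).

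Each \(F_k\) is continuous and convex. By the triangle inequality, \(F_{k+1}\ge F_k\) to the right of \(s_k\), with equality at \(s_k\). Hence \(F\) is convex on \([0,T)\). It is strictly decreasing there, because \(x(s)\ne x^*\).

Put \(M(s)=-F'(s)\). For \(x'\in X\) and small \(\eta>0\), the point \(x(s)+\eta(x'-x(s))\) needs at most \(\eta\|x'-x(s)\|\) of additional allowance. Therefore, for almost every \(s\),
\[
\nabla f(x(s))^T(x(s)-x')\le M(s)\,\|x(s)-x'\|\qquad\text{for all }x'\in X. \tag{2}
\]
All of this holds for any closed convex \(X\).

### 2.2. A Geometric Inequality

The following lemma charges a fixed amount to each dimension, however ill-conditioned \(C\) may be. The numbers \(\rho_j\) in its proof are the classical outer radii (Gritzmann and Klee 1992).

**LEMMA 1.** *Let \(B=-B\) be a compact convex set of dimension at most \(N\), let \(H(y)=\max_{v\in B}\langle y,v\rangle\), and let \(\alpha\ge1\). On an interval, let \(r>0\) be nonincreasing and locally absolutely continuous, and let \(\omega\ge0\) be measurable. Suppose that for almost every \(s\) with \(\omega(s)>0\) there is a \(y\in B\) with*
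\[
\sigma(y)=r(s),\qquad -r(s)r'(s)\ge\omega(s)\,[\sigma(y)^2+H(y)/\alpha].
\]
*Then \(\int\omega\le N\ln(1+\alpha)\).*

PROOF. Work in the span of \(B\), whose dimension we may take to be \(N\). Let \(\Pi_W\) be the projection on \(W\) that is orthogonal for \(\langle\cdot,\cdot\rangle\), and define
\[
\rho_j=\min_{\dim W=j}\ \max_{v\in B}\ \sigma(\Pi_Wv).
\]
Then \(0=\rho_0\le\dots\le\rho_N=\max_B\sigma\). Take \(y\in B\) with \(\rho_j<\sigma(y)\le\rho_{j+1}\), and put
\[
\zeta=(\sigma(y)^2-\rho_j^2)^{1/2},\qquad w=(\rho_{j+1}^2-\rho_j^2)^{1/2}.
\]
Let \(W\) attain \(\rho_j\). Then \(y-\Pi_Wy=\zeta_1\hat y\), with \(\sigma(\hat y)=1\) and \(\zeta_1\ge\zeta\). The span of \(W\) and \(\hat y\) has dimension \(j+1\), so some \(v\in B\) satisfies
\[
\sigma(\Pi_Wv)^2+\langle\hat y,v\rangle^2\ge\rho_{j+1}^2.
\]
Replacing \(v\) by \(-v\) if necessary, we have \(\langle\hat y,v\rangle\ge w\). Thus
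\[
H(y)\ge\zeta_1\langle\hat y,v\rangle+\langle\Pi_Wy,\Pi_Wv\rangle\ge\zeta w-\rho_j^2 .
\]
Since \(\alpha\ge1\), it follows that \(\sigma(y)^2+H(y)/\alpha\ge\zeta(\zeta+w/\alpha)\).

On the interval where \(\rho_j<r(s)\le\rho_{j+1}\), put \(\zeta(s)=(r(s)^2-\rho_j^2)^{1/2}\). Then \(rr'=\zeta\zeta'\), so \(\omega\le-\zeta'/(\zeta+w/\alpha)\) almost everywhere. Since \(0<\zeta\le w\), this interval contributes at most \(\ln(1+\alpha)\). There are at most \(N\) such intervals, and \(\omega=0\) almost everywhere outside them. ∎

### 2.3. Bounded Holdings

**THEOREM 1.** *If \(X\) is bounded, then \(T\le(3N+1)\,3^n\Delta\). Under a \(t\)-factor model,*
\[
T\le(3N+1)(2n+1)^{m+t+1}\Delta .
\]
*For a long-only portfolio these bounds may be replaced by \(3n2^n\) and \(3n(n+1)^{t+1}\).*

PROOF. Since \(T\) and \(\Delta\) scale together, take \(\|v\|=\sum|v_i|\). By (2), \(x(s)\) minimizes \(\nabla f(x(s))^Tx+M(s)\|x-x(s)\|\) over \(X\). Linear programming duality gives a \(\pi\) such that \(g=\nabla f(x(s))+A^T\pi\) satisfies
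\[
g_i>M(s)\Rightarrow x_i(s)=l_i,\qquad g_i<-M(s)\Rightarrow x_i(s)=u_i. \tag{3}
\]
Call the pair of sets \(\{i:g_i>M\}\), \(\{i:g_i<-M\}\) a *pattern*. We bound the turnover spent in one pattern and then count the patterns.

Fix a pattern, and let \(E\) be the set of \(s\) at which it occurs for some \(\pi\) satisfying (3). Within each period \(E\) is semialgebraic, hence measurable. Let \(B\) consist of the \(v\in V\) with \(\|v\|\le\Delta\) that vanish on both sets of the pattern. Then
\[
|\nabla f(x(s))^Tv|\le M(s)\Delta\qquad(s\in E,\ v\in B). \tag{4}
\]
Take \(\bar s\in E\) with \(\bar s>\Delta\), and \(s\in E\) with \(s<\bar s-\Delta\). By (3), \(v=x(s)-x(\bar s)\) lies in \(B\). Now \(Cv\) is the difference of the two gradients, and \(M\) is nonincreasing. So (4) gives \(H(v)\le2\Delta M(s)\). Also, by (4) and the convexity of \(F\),
\[
F(s)\le F(\bar s)+M(\bar s)\Delta+\tfrac12\sigma(v)^2\le F(\bar s-\Delta)+\tfrac12\sigma(v)^2.
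\]
Define \(r(s)=[2F(s)-2F(\bar s-\Delta)]^{1/2}\) on \([0,\bar s-\Delta)\). For \(s\in E\) we have just shown that \(r(s)\le\sigma(v)\). Thus \(y=r(s)v/\sigma(v)\) lies in \(B\), and
\[
\sigma(y)^2+H(y)\le2H(y)\le4\Delta M(s)=-4\Delta\,rr'.
\]
Apply Lemma 1 with \(\alpha=1\), taking \(\omega=1/(4\Delta)\) on \(E\) and zero elsewhere. It shows that \(E\cap[0,\bar s-\Delta)\) has measure at most \(4N\Delta\ln2\). Letting \(\bar s\) tend to \(\sup E\), we find that \(E\) has measure at most \((3N+1)\Delta\). This is also true if no such \(\bar s\) exists.

There are at most \(3^n\) patterns, and at most \(2^n\) if \(u=\infty\). Under a factor model, \(g_i=D_{ii}x_i+\psi_i\), where \(\psi_i\) is affine in \((Gx,\pi)\). By (3) and \(l\le x\le u\),
\[
g_i>M\iff D_{ii}l_i+\psi_i>M,\qquad g_i<-M\iff D_{ii}u_i+\psi_i<-M.
\]
The pattern therefore records which of at most \(2n\) fixed open half-spaces contain \((Gx,\pi,M)\in\mathbb R^{t+m+1}\). Choose one such point for each pattern, and shrink the half-spaces slightly so that no chosen point lies on a boundary. Since \(p\) hyperplanes cut \(\mathbb R^q\) into at most \(\sum_{j\le q}\binom pj\le(p+1)^q\) regions (Buck 1943), there are at most \((2n+1)^{m+t+1}\) patterns.

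In the long-only case there are \(n\) half-spaces, and they involve only \((Gx,M-\pi)\in\mathbb R^{t+1}\). ∎

A much better bound holds when the target is interior, as in index matching.

**THEOREM 2.** *Let \(X\) be any compact convex set of dimension at most \(N\). If \(K=X-x^*\) satisfies \(-K\subset\alpha K\) with \(\alpha\ge1\), then \(T\le N\Delta\ln(1+\alpha)\). In particular, a long-only portfolio with \(x^*>0\) has*
\[
T\le(n-1)\ln(1/\min_ix_i^*).
\]

PROOF. The point \(x^*\) lies in the relative interior of \(X\), so \(f(x)=f(x^*)+\frac12\sigma(a)^2\) on \(X\). Let \(B\) be the convex hull of \(K\cup-K\), so that \(B\subset\alpha K\). Put \(y=x(s)-x^*\) and \(r=\sigma(y)\), and let \(v\in B\) attain \(H(y)\). Taking \(x'=x^*-v/\alpha\) in (2) gives
\[
\sigma(y)^2+H(y)/\alpha\le M\Delta=-\Delta\,rr'.
\]
Now apply Lemma 1 with \(\omega=1/\Delta\). For the simplex we may take \(1+\alpha=1/\min_ix_i^*\). ∎

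### 2.4. Unbounded Holdings

**THEOREM 3.** *If there are no bounds on the holdings, then \(T\le(2^N-1)R\).*

PROOF. Let \(B\) be the unit ball of \(\|\cdot\|\) in \(V\). Then \(y=a(s)/(R+s)\) lies in \(B\), and (2) gives \(M(s)\ge H(a(s))\). With \(r=\sigma(y)\),
\[
-rr'=\frac{r^2}{R+s}+\frac{M}{(R+s)^2}\ge\frac{\sigma(y)^2+H(y)}{R+s}.
\]
Lemma 1 with \(\alpha=1\) and \(\omega=1/(R+s)\) gives \(\ln(1+T/R)\le N\ln2\). ∎

**THEOREM 4.** *Assume a cash account and no bounds. If \(C\) is diagonal, then \(T=R\). Under a one-factor model, \(\|x^k-x^*\|\le2R\) for all \(k\), and \(T\le(4\ln2)nR\).*

PROOF. Consider the \(k\) with \(a^k\ne0\), and put \(g^k=Ca^k\) and \(M_k=\max_i|g_i^k|\). By the optimality conditions for (1), security \(i\) is bought in period \(k\) only if \(g_i^k=-M_k\), and sold only if \(g_i^k=M_k\). If \(C\) is diagonal, each \(a_i^k\) therefore moves monotonically to zero, and \(T=R\).

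In general \(M_k\le M_{k-1}\), as Gruntkowska and Richtárik (2025) observe. Indeed, with \(v=a^{k-1}-a^k\),
\[
M_k\|v\|=v^Tg^k\le v^Tg^{k-1}\le M_{k-1}\|v\|.
\]
Let \(C=D+\beta\beta^T\), and put
\[
y_k=\beta^Ta^k,\qquad q_k=|y_k|/M_k,\qquad \xi_i^k=M_k(|\beta_i|q_k-1)/D_{ii}.
\]
Call \(i\) *high* at \(k\) if \(\xi_i^k>0\), and *low* otherwise. We use \(|D_{ii}a_i^k+\beta_iy_k|\le M_k\) to obtain two facts.

(a) We have \(|a_i^k|\ge\xi_i^k\), with equality if \(|a_i^k|>|a_i^{k-1}|\). The inequality is immediate. For the equality, suppose for instance that \(a_i^k>0\). Then \(i\) was bought, so \(D_{ii}a_i^k=-\beta_iy_k-M_k>0\).

(b) The sum of \(|a_i^k|\) over the high securities is at most the sum over the low ones. This is because \(\beta_iy_ka_i^k\) is at most \(-M_k|a_i^k|\) for high \(i\) and at most \(M_k|a_i^k|\) for low \(i\), while these terms add up to \(y_k^2\ge0\).

Given \(k\), choose \(j\in\{0,\dots,k\}\) to maximize \(q_j\). A security that is low at \(j\) was low in all earlier periods, so \(|a_i^j|\le|a_i^0|\) by (a). Hence \(\|a^j\|\le2R\) by (b). If any \(|a_i|\) increases in a period \(h\) with \(j<h\le k\), then
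\[
0<|a_i^h|=\xi_i^h\le\xi_i^j\le|a_i^j|.
\]
Thus \(\|a^k\|\le\|a^j\|\le2R\).

The revisions are therefore unchanged if \(X\) is replaced by the ball of radius \(2R\) about \(x^*\). Apply Theorem 2 with \(\alpha=1\) and \(\Delta=4R\). ∎

### 2.5. Remarks

(i) The bounds on \(T\) use only that \(x^k\) minimizes \(f\) over the feasible portfolios within distance \(\|x^k-x^{k-1}\|\) of \(x^{k-1}\). They remain valid as upper bounds if \(\tau\) varies by period, or if a cost proportional to turnover is added to (1).

(ii) The normalization by \(R+s\) in Theorem 3 is familiar from greedy approximation (DeVore and Temlyakov 1996; see also Richtárik and Qian 2026). The comparison point in Theorem 2 is in the spirit of the Frank–Wolfe analysis for interior optima (Guélat and Marcotte 1986).

## 3. Lower Bounds from Separated Scales

When the sources of risk differ greatly in size, the optimizer removes them one at a time, each by the cheapest trade. Gupta, Balakrishnan and Ramdas (2021) use separated scales in a similar way for gradient flows.

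**LEMMA 2.** *Let \(V_0=V\), and let \(V_j=\{v\in V_{j-1}:g_j^Tv=0\}\) for \(j=1,\dots,J\). Let \(p_0\in V\), and suppose that \(p_j\) is the unique point of \(V_j\) nearest to \(p_{j-1}\) in \(\|\cdot\|\). Suppose also that each \(\|p_j-p_{j-1}\|\) is an integer multiple of \(\tau\), possibly zero. Take no bounds, \(a^0=p_0\), and*
\[
C=\sum_{j=1}^J\varepsilon^jg_jg_j^T+\varepsilon^{J+1}I.
\]
*As \(\varepsilon\to0\), the successive \(a^k\) converge to the points that divide the polygon \(p_0\dots p_J\) into steps of length \(\tau\), until \(p_J\) is reached. Consequently*
\[
\liminf_{\varepsilon\to0} T\ge\sum_j\|p_j-p_{j-1}\|+\|p_J\|.
\]

PROOF. Suppose that \(a^{k-1}\to w\), where the next step goes from \(w\) to \(w'\) on the segment \([p_{j-1},p_j]\). Choose the sign of \(g_j\) so that \(g_j^Tw>g_j^Tw'\ge0\).

The direction \((w-w')/\tau\) is the unique maximizer of \(g_j^Tv\) over the unit ball of \(V_{j-1}\). Any other direction at least as good would lead from \(p_{j-1}\) to a point of \(V_j\) that contradicts the choice of \(p_j\).

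Let \(a^k\to\bar w\) along a subsequence, so that \(\|\bar w-w\|\le\tau\), and suppose that \(\bar w\ne w'\). By the preceding paragraph there is a least \(i\le j\) with \(g_i^T\bar w\ne g_i^Tw'\), and for this \(i\) we have \(|g_i^Tw'|<|g_i^T\bar w|\). Put \(v=(w'-\bar w)/2\).

We claim that \(a^k+v\) is feasible for small \(\varepsilon\). The norm is the maximum of finitely many linear forms \(L\). Those with \(L(v)\le0\) cause no violation. For the others,
\[
L(a^k+v-a^{k-1})\to L(\bar w+v-w)<L(w'-w)\le\tau .
\]
Adding \(v\) leaves the first \(i-1\) terms of \(a^TCa\) unchanged. It lowers the \(i\)th term by at least a fixed positive multiple of \(\varepsilon^i\), and it changes the rest by \(O(\varepsilon^{i+1})\). This contradicts the optimality of \(a^k\). Hence \(a^k\to w'\).

The last assertion follows because the revisions end at \(a=0\), by Theorem 3. ∎

In (a) and (b) below, and in Theorem 6, all lengths are rational and \(\tau\) is any common submultiple of them.

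### 3.1. Factor Models

**THEOREM 5.** *With a cash account and no bounds, the supremum of \(T/R\) is*

(a) *at least \(2n-1\) over one-factor models;*

(b) *at least \(\varphi_t^{\,n-t-1}\) over \(t\)-factor models, for \(2\le t<n\);*

(c) *equal to \(2^n-1\) over all positive definite \(C\).*

PROOF. (a) Take rationals \(\beta_1>\dots>\beta_n\) close to 1. Let \(g_1=\beta\), and let \(g_{j+1}=e_j\) for \(j<n\). Then \(C\) is a one-factor matrix. Put \(p_0=e_n/\beta_n\).

Factor exposure is offset most cheaply by the available security with the largest loading, and only by it. Thus \(p_j=e_n/\beta_n-e_j/\beta_j\) for \(j=1,\dots,n\). The polygon has length
\[
\frac1{\beta_1}+\sum_{j=2}^n\Big(\frac1{\beta_{j-1}}+\frac1{\beta_j}\Big).
\]
As the loadings tend to 1, this tends to \(2n-1\) and \(R\) tends to 1.

(b) Take a rational \(\gamma\) with \(1<\gamma<\varphi_t\). Divide the securities into \(t+1\) classes according to their indices modulo \(t+1\), and let \(S_h(v)\) be the sum of \(\gamma^{-i}v_i\) over class \(h\). Let \(g_1,\dots,g_t\) represent the forms \(S_h-S_0\), and let \(g_{t+j}=e_j\) for \(j=1,\dots,n-t-1\). Then \(C\) is a \(t\)-factor matrix. Define
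\[
y_j=\sum_{i=j+1}^{j+t+1}\gamma^ie_i\qquad(0\le j\le n-t-1).
\]
All class sums of \(y_j\) equal 1, so \(y_j\in V_{t+j}\). Start from \(p_0=\dots=p_t=y_0\).

Let \(j\ge1\), and let \(v\in V_{t+j}\) have common class sum \(S\). Its first \(j\) entries vanish. A class sum is changed most cheaply through the lowest available index, and only through it. Therefore
\[
\|v-y_{j-1}\|\ge\gamma^j+|S|\gamma^{j+t+1}+|1-S|(\gamma^{j+1}+\dots+\gamma^{j+t}).
\]
Because \(\gamma<\varphi_t\), the right side is minimized only at \(S=1\), and equality then holds only for \(v=y_j\). Thus \(p_{t+j}=y_j\). Lemma 2 gives
\[
\liminf T\ge\|y_{n-t-1}\|=\gamma^{n-t-1}R.
\]
Now let \(\gamma\uparrow\varphi_t\).

(c) Let \(\tau<R\) and \(p_0=Re_n\). For \(1\le j<n\), put \(p_j=p_{j-1}+2^{j-1}\tau e_j\), and let \(V_j\) be spanned by \(p_j,e_{j+1},\dots,e_{n-1}\). Each \(V_j\) is a hyperplane in \(V_{j-1}\).

A point of \(V_j\) with coefficient \(S\) on \(p_j\) is at distance at least \(|1-S|\,\|p_{j-1}\|+|S|2^{j-1}\tau\) from \(p_{j-1}\), with equality only for \(Sp_j\). Since
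\[
\|p_{j-1}\|=R+(2^{j-1}-1)\tau>2^{j-1}\tau,
\]
the unique nearest point is \(p_j\). Thus \(\liminf T\ge R+(2^n-2)\tau\). Let \(\tau\uparrow R\) and use Theorem 3. ∎

### 3.2. Index Matching

**THEOREM 6.** *For long-only portfolios with \(x_i^*=1/n\) and general \(C\), the supremum of \(T\) is at least \((n-1)/2\).*

PROOF. Take a small rational \(\eta>0\). For \(j=0,\dots,n-1\), let the portfolio \(x^*+p_j\) hold \(1/n+(n-1-j)\eta\) in each of securities \(1,\dots,j\), hold \(\eta\) in each of \(j+2,\dots,n\), and hold the remainder in \(j+1\). Then \(p_{n-1}=0\). The trade \(v_j=p_j-p_{j-1}\) buys security \(j+1\), sells each of \(1,\dots,j\), and leaves the others alone. Let \(V_j\) be spanned by \(v_{j+1},\dots,v_{n-1}\), so that \(p_j\in V_j\).

Give \(g_j\) the entry 1 in positions \(1,\dots,j\) and the entry 0 in position \(j+1\). Determine its later entries from \(g_j^Tv_i=0\) for \(i>j\). Each later entry is an average, with positive weights, of all the earlier ones, so it lies strictly between 0 and 1. For \(p\in V_j\) we therefore have
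\[
\|p-p_{j-1}\|\ge g_j^T(p_{j-1}-p)=\|v_j\|.
\]
Equality requires \(p-p_j\) to vanish beyond position \(j+1\). Within \(V_j\) this forces \(p=p_j\), so Lemma 2 applies.

The portfolios on the polygon are strictly positive, so for small \(\varepsilon\) the bounds do not bind along it. Its length tends to \(\sum_{j=1}^{n-1}(1-j/n)=(n-1)/2\) as \(\eta\to0\). ∎

### 3.3. Remarks

(i) In Theorem 5(c), one period suffices when \(\tau=R\). For \(n\ge2\) and any smaller \(\tau\), there are data for which at least \(2^n\) periods are needed. The doubling is modeled on Wilkinson's (1961) example of growth in Gaussian elimination.

(ii) The lower bounds of Theorem 5 carry over to fully invested portfolios of \(2n\) securities with the same number of factors. Halve all loadings and specific variances, and give each security a twin with the same specific variance and opposite loadings. Start from active holdings \((a^0,-a^0)\). The problem is invariant under \((v,v')\mapsto(-v',-v)\), so by uniqueness the revisions are \((a^k,-a^k)\), with unchanged turnover.

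If \(x^*\) is equally weighted and \(a^0\) and \(\tau\) are scaled down enough, no holding becomes negative. Thus the *ratio* \(T/R\) can be exponential for a long-only two-factor model, although Theorem 1 bounds \(T\) itself by a polynomial.

## 4. Long-Only Portfolios without Factor Structure

We now show that the factor model in Theorem 1 is needed for a polynomial bound.

**THEOREM 7.** *There is a \(c>0\) such that, for all large \(n\), some long-only problem with \(f(x)=\frac12(x-x^*)^TC(x-x^*)\) has \(T\ge2^{c\sqrt n}\).*

We make the revisions follow a Gray code. The recursive doubling follows Klee and Minty (1972), and the reuse of variables at separated scales follows Allamigeon et al. (2018). Williams (2013) showed that this code arises from a greedy rule.

### 4.1. A Convex Function with a Long Descent Path

Fix \(q\), and put \(w_j=q+j\) and \(\|z\|_w=\sum_{j\ge1}w_j|z_j|\). Regard the \(k\)-cube as the section \(z_0=1\) of the cone
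\[
Q_k=\{(z_0,\dots,z_k):0\le z_j\le z_0\text{ for }j\ge1\}.
\]
Let \(S\) denote the reflection \(z_{k-1}\mapsto z_0-z_{k-1}\) of \(Q_{k-1}\).

The path \(\Gamma_1\) runs from \(z_1=0\) to \(z_1=1\). The path \(\Gamma_k\) follows \(\Gamma_{k-1}\) in the face \(z_k=0\), crosses along an edge to the face \(z_k=1\), and there follows \(S\Gamma_{k-1}\). It runs from 0 to \(e_k\) along \(2^k-1\) edges. Divide it into *steps* of length 1 in \(\|\cdot\|_w\).

Say that a linear form \(L=\sum_{j\ge0}c_jz_j\) *selects* a step if

- it falls by some \(\kappa>0\) along the step,
- \(|c_j|<\kappa w_j\) for each coordinate \(j\ge1\) that the step leaves fixed, and
- its maximum over the cube is less than \(\kappa w_{k+1}\).

These conditions survive small changes in \(L\). The first two make the end of the step the unique minimizer of \(L\) among the points of the cube within distance 1 of its start.

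**LEMMA 3.** *For \(k\le q\) there is a nonnegative, positively homogeneous, polyhedral convex function \(\Phi_k\) on \(Q_k\) with the following properties. It vanishes at the end of \(\Gamma_k\). Its epigraph is the projection of a polyhedron with \(O(k^2)\) variables and inequalities. Each step of \(\Gamma_k\) is selected by some \(L\le\Phi_k\) that equals \(\Phi_k\) at the end of the step.*

PROOF. For \(k=1\), take \(\Phi_1=L=z_0-z_1\). For \(k>1\), write points of \(Q_k\) as \((Z,z_k)\), and let \(\bar\Phi\) be the maximum of \(\Phi_{k-1}\) over its cube. Define
\[
\Psi(Z,z_k)=\min\{\Phi_{k-1}(Z-Y+\varepsilon SY):\ Y\in Q_{k-1},\ Z-Y\in Q_{k-1},\ y_0=z_k\},
\]
\[
\Phi_k=(\Psi-\varepsilon\bar\Phi z_k)^++\varepsilon(z_0-z_k)+\eta\Psi .
\]
We choose \(\varepsilon>0\) small, and then \(\eta>0\) small.

A multiple of \(Z\) is always a feasible \(Y\). So \(\Psi\) is finite, and it is nonnegative, homogeneous and polyhedral convex. The same is then true of \(\Phi_k\). Since \(\Phi_k\) is nondecreasing in \(\Psi\), its epigraph can be described with one copy of the description of \(\Phi_{k-1}\) and \(O(k)\) further variables and inequalities. Moreover,
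\[
\Psi(Z,0)=\Phi_{k-1}(Z),\qquad\Psi(Z,z_0)=\varepsilon\Phi_{k-1}(SZ). \tag{5}
\]
Hence \(\Phi_k\) vanishes at the end of \(\Gamma_k\). It remains to treat the three parts of the path.

*The face \(z_k=0\).* Let \(L\) be the form for the corresponding step of \(\Gamma_{k-1}\). Let \(\bar L\) and \(\hat L\) be the maxima of \(L\) and \(|L|\) over the \((k-1)\)-cube, so that \(0\le\bar L<\kappa w_k\). From \(\Phi_{k-1}\ge L\) we get \(\Psi\ge L(Z)-(\bar L+\varepsilon\hat L)z_k\). Hence
\[
\Phi_k\ge(1+\eta)[L(Z)-(\bar L+\varepsilon\hat L)z_k]-\varepsilon\bar\Phi z_k+\varepsilon(z_0-z_k),
\]
with equality at the end of the step. For small \(\varepsilon\) and \(\eta\), the right side is close to \(L(Z)-\bar Lz_k\), which selects the step.

*The crossing edge.* Here \(\Phi_{k-1}(Z)=0\). Taking \(Y=z_kZ\) and using sublinearity gives \(\Psi\le\varepsilon\bar\Phi z_k\), so the first term of \(\Phi_k\) vanishes on this edge. Let \(L'\le\Psi\) be a linear form that is exact at the end of the step. Then \(\varepsilon(z_0-z_k)+\eta L'\) is a minorant of \(\Phi_k\) that is exact there. It selects the step for small \(\eta\), because \(\varepsilon(z_0-z_k)\) does so with \(\kappa=\varepsilon/w_k\).

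*The face \(z_k=1\).* By (5), the first two terms of \(\Phi_k\) vanish on this face. The function \(\Psi\) is Lipschitz, so for some constant \(c'\) independent of \(\eta\),
\[
\Psi\ge\varepsilon\Phi_{k-1}(SZ)-c'(z_0-z_k)\quad\text{on }Q_k.
\]
Let \(L\) be the form for the corresponding step of \(\Gamma_{k-1}\). If \(\eta c'\le\varepsilon\), then \(\eta\varepsilon L(SZ)\) is a minorant of \(\Phi_k\). It is exact at the end of the step and selects it. ∎

### 4.2. Proof of Theorem 7

Let \(z^0,\dots,z^I\) be the division points of \(\Gamma_q\), so that \(I>q(2^q-1)\). Write \(\Phi=\Phi_q\). By Lemma 3,
\[
z^{i+1}\text{ is the unique minimizer of }\Phi\text{ on the cube subject to }\|z-z^i\|_w\le1. \tag{6}
\]
In the description of the epigraph, fix \(z_0=1\) and add large bounds on the variables. This gives a polytope \(\Omega\) with \(O(q^2)\) inequalities, in variables that include \(z\) and a height \(\delta\ge\Phi(z)\). Each \(z^i\) has a lift \(\hat z^i\in\Omega\) with \(\delta=\Phi(z^i)\).

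Put \(\tau=1/(2\sum_{j\le q}w_j)\ge1/(4q^2)\). For small \(\theta>0\), map these variables affinely to a portfolio with the following holdings:

- \(\tau w_jz_j\) and \(\tau w_j(1-z_j)\), for \(j=1,\dots,q\);
- \(\theta\) times the slack of each inequality defining \(\Omega\);
- one further holding that makes the sum 1.

This map \(\iota\) is injective, since \(\Omega\) is bounded. The nonnegative portfolios in its range \(U\) are exactly \(\iota(\Omega)\). The turnover between two of them is \(\tau\|z-z'\|_w+O(\theta)\).

Extend \(\delta\) from \(U\) to an affine function on \(\mathbb R^n\). Put \(x^0=\iota(\hat z^0)\) and \(x^*=\iota(\hat z^I)\), and let
\[
f(x)=\Lambda\operatorname{dist}(x,U)^2+\delta(x)^2+\theta\sum_i(x_i-x_i^*)^2,
\]
where the distance is Euclidean. Since \(x^*\in U\) and \(\delta(x^*)=0\), this is a positive definite quadratic form in \(x-x^*\).

Every revision satisfies \(f(x^i)\le f(x^0)\le\Phi(z^0)^2+2\theta\). By compactness of the simplex, we can choose \(\Lambda=\Lambda(\theta)\) so large that each long-only portfolio obeying this bound is within \(\theta\) of a point of \(\iota(\Omega)\) whose value of \(\delta\) differs by at most \(\theta\).

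We show by induction that \(\|x^i-\iota(\hat z^i)\|\to0\) as \(\theta\to0\). Given this for \(i\), the portfolio \(\iota(\hat z^{i+1})\) is at distance \(\tau+o(1)\) from \(x^i\). A fraction \(1-o(1)\) of the move towards it is feasible, so convexity gives
\[
\delta(x^{i+1})^2\le f(x^{i+1})\le\Phi(z^{i+1})^2+o(1).
\]
The point of \(\iota(\Omega)\) near \(x^{i+1}\) therefore has
\[
\Phi(z)\le\Phi(z^{i+1})+o(1),\qquad \|z-z^i\|_w\le1+o(1).
\]
By (6), \(z\to z^{i+1}\), which completes the induction.

Thus \(T\ge I\tau-o(1)\), which exceeds \((2^q-1)/(4q)\) for small \(\theta\). The construction uses \(O(q^2)\) securities, and redundant inequalities can be added to reach any larger number. Taking \(q\) proportional to \(\sqrt n\) proves the theorem. ∎

### 4.3. Remarks

(i) Each revision depends continuously on the data, so \(x^*\) in Theorem 7 can be made strictly positive. The factor \(\ln(1/\min_ix_i^*)\) in Theorem 2 therefore cannot be replaced by any polynomial in \(n\).

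(ii) The examples of §§3 and 4 are extremely ill-conditioned. They show what the structure of the model can guarantee, and do not describe typical data.

(iii) The gaps in Table 1 remain open. We also do not know whether the one-factor bound of Theorem 4 extends to fully invested portfolios.

## 5. A Numerical Example

The effect also appears with ordinary data. Take a cash account and two securities with standard deviations of 20% and 30% and correlation 5/6. The first is overweighted by 20 percentage points, the second is on target, and \(\tau\) is 5 points. Each row of Table 2 can be checked against the optimality conditions stated in the proof of Theorem 4.

**TABLE 2.** *Successive Revisions*

| Period | Active holdings \(a\) | \(100\,Ca\) |
|---|---|---|
| 0 | \((20,\ 0)\) | \((80,\ 100)\) |
| 1 | \((20,\ -5)\) | \((55,\ 55)\) |
| 2 | \((15,\ -5)\) | \((35,\ 30)\) |
| 3 | \((10,\ -5)\) | \((15,\ 5)\) |
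| 4 | \((140,\ -90)/23\) | \((110,\ -110)/23\) |
| 5 | \((70,\ -45)/23\) | \((55,\ -55)/23\) |
| 6 | \((0,\ 0)\) | \((0,\ 0)\) |

The optimizer begins by selling the security that is already on target, because that sale removes the most risk per unit of turnover. It later buys the security back. Total turnover is 30 points, against 20 without the constraint.

## Bibliography

ALLAMIGEON, X., P. BENCHIMOL, S. GAUBERT AND M. JOSWIG, "Log-Barrier Interior Point Methods Are Not Strongly Polynomial," *SIAM J. Appl. Algebra Geom.*, 2 (2018).

BUCK, R. C., "Partition of Space," *Amer. Math. Monthly*, 50 (1943).

BUNGERT, L., M. BURGER, A. CHAMBOLLE AND M. NOVAGA, "Nonlinear Spectral Decompositions by Gradient Flows of One-Homogeneous Functionals," *Anal. PDE*, 14 (2021).

DEVORE, R. A. AND V. N. TEMLYAKOV, "Some Remarks on Greedy Algorithms," *Adv. Comput. Math.*, 5 (1996).

GRITZMANN, P. AND V. KLEE, "Inner and Outer \(j\)-Radii of Convex Bodies in Finite-Dimensional Normed Spaces," *Discrete Comput. Geom.*, 7 (1992).

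GRUNTKOWSKA, K. AND P. RICHTÁRIK, "Non-Euclidean Broximal Point Method: A Blueprint for Geometry-Aware Optimization," arXiv:2510.00823 (2025).

GUÉLAT, J. AND P. MARCOTTE, "Some Comments on Wolfe's 'Away Step'," *Math. Programming*, 35 (1986).

GUPTA, C., S. BALAKRISHNAN AND A. RAMDAS, "Path Length Bounds for Gradient Descent and Flow," *J. Machine Learning Res.*, 22 (2021).

HASTIE, T., J. TAYLOR, R. TIBSHIRANI AND G. WALTHER, "Forward Stagewise Regression and the Monotone Lasso," *Electron. J. Statist.*, 1 (2007).

KLEE, V. AND G. J. MINTY, "How Good Is the Simplex Algorithm?" in *Inequalities III*, Academic Press, New York, 1972.

MANSELLI, P. AND C. PUCCI, "Maximum Length of Steepest Descent Curves for Quasi-Convex Functions," *Geom. Dedicata*, 38 (1991).

MEI, X., V. DEMIGUEL AND F. J. NOGALES, "Multiperiod Portfolio Optimization with Multiple Risky Assets and General Transaction Costs," *J. Banking and Finance*, 69 (2016).

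PEROLD, A. F., "Large-Scale Portfolio Optimization," *Management Sci.*, 30 (1984).

RICHTÁRIK, P. AND H. LI, "A Sharper Theory of Ball-Proximal Optimization: Convergence and Radius Selection," arXiv:2609.35147 (2026).

——— AND X. QIAN, "Broximal Gradient Descent in General Norms: Convergence without Fejér Monotonicity," arXiv:2611.24645 (2026).

SCHREINER, J., "Portfolio Revision: A Turnover-Constrained Approach," *Financial Management*, 9 (1980).

STEPANOV, E. AND Y. TEPLITSKAYA, "Self-Contracted Curves Have Finite Length," *J. London Math. Soc.*, 96 (2017).

WILKINSON, J. H., "Error Analysis of Direct Methods of Matrix Inversion," *J. ACM*, 8 (1961).

WILLIAMS, A., "The Greedy Gray Code Algorithm," in *Algorithms and Data Structures (WADS)*, Springer, Berlin, 2013.
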